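\documentclass[preprint,onecolumn,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{proc}{Procedure}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\ee}{{\mathrm e}}

\begin{document}
\begin{frontmatter}
\title{On the Liberation Polynomials of Multi-input\\ Linear Time-Varying Systems with One Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear delay system is $\pi$-flat if its variables and a suitable output can be computed from each other by differentiations, delays and the inversion of a polynomial $\pi$ of the delay operator $\delta$. The known hyper-regularity criteria decide whether some $\pi$ exists. We determine all possible $\pi$ for systems with one delay and at least two inputs, the coefficients of the system and of the output being meromorphic functions of time. The answer involves only the lowest and highest exponents of $\pi$. In particular, every such $\pi$-flat system is $\delta^{k}(1-\delta)$-flat for some $k$, with a polynomial parameterization of the state and input, and with $1-\delta$ inverted in at most one component of the output. We obtain the least degree of $\pi$, and an analogous optimum for outputs that depend on the state alone and have a polynomial parameterization. With one input, or with two independent delays, there is no fixed polynomial whose powers provide denominators for all $\pi$-flat systems.
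\end{abstract}
\end{frontmatter}

\section{Introduction}
A control system is differentially flat when its trajectories are freely parameterized by an output and finitely many of its derivatives \cite{FLMR}. When a delay $\delta$ is present, one usually has to invert a polynomial $\pi$ of $\delta$ as well. This leads to the notions of $\pi$-freeness and of \emph{liberation polynomial}, due to Mounier \cite{Mounier}. The polynomial measures the cost of the parameterization: inverting a factor $\delta$ requires a prediction, and inverting the remaining factor requires a recursion over the whole past, whose order is the degree of that factor.

When all operators have constant coefficients, the system imposes roots on $\pi$, and these can be computed from extension modules \cite{CQR}. For systems $Ax=Bu$ with coefficients meromorphic in time, Cazaurang, L\'evine and Morio \cite[Theorem~2]{CLM} construct a $\pi$-flat output $y=Px$ when $B$ and the matrix obtained by eliminating $u$ are hyper-regular. Their $\pi$ is a common multiple of the denominators met in several Smith-Jacobson decompositions. Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM} then adapted the definition to the failure of localization at a single non commutative polynomial. They proved that some $\pi$ exists if and only if $(A,-B)$ is hyper-regular, and gave an algorithm of polynomial complexity. It again returns a denominator of the particular output that it finds. They observe that a polynomial of least degree exists \cite[Remark~2]{ACLM}. To our knowledge, neither this degree nor the set of possible $\pi$ has been determined.

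We solve both problems, over the same field of coefficients, for systems with $m\geq 2$ inputs. The obstruction to a polynomial flat output is a torsion module. Since linear difference equations have enough meromorphic solutions, the part of this module on which $\delta$ is invertible is spanned by vectors fixed by $\delta$. With two inputs or more, a polynomial change of flat output can move the generators of this part onto such vectors.

Several ingredients have classical origins. Meromorphic solvability of difference systems is due, in the complex plane, to Praagman \cite{Praagman}. The effect of such solvability on torsion modules is familiar from \cite{Cozzens,PS}. Minimal parameterizations and their obstruction modules are studied in \cite{CQR}. Our reduction of generators is an analogue of Stafford's theorem on Weyl algebras \cite{Stafford}, which Quadrat and Robertz \cite{QR} applied to flat outputs, and its use to compare generating families follows Warfield \cite{Warfield}.

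For one delay, $m\geq2$ and $(A,-B)$ hyper-regular, our contributions are (1) a necessary and sufficient condition for a \emph{prescribed} $\pi$ to be a denominator of a flat output with polynomial parameterization, covering the outputs $y=Px$ of \cite{CLM}; (2) the fact that $\delta^k(1-\delta)$, for a suitable $k$, always suffices when $y$ may depend on $x$ and $u$; (3) the list of all $\pi$ for which the system is $\pi$-flat in the sense of \cite{ACLM}, hence their least degree. We also prove that (2) fails for one input and for two independent delays. The outputs obtained are in general time-varying, even when the system is not.

Section~\ref{statement-sec} sets up the problem and the algebraic tools. The main theorem is proved in section~\ref{main-sec}. Section~\ref{ex-sec} contains an explicit example and the two negative results. Two auxiliary propositions are proved in the Appendix.

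\section{Problem Statement}\label{statement-sec}
Fix $\tau>0$, let $\delta f(t)=f(t-\tau)$, and write $\partial=\frac{d}{dt}$. The systems under study are
\begin{equation}\label{sys}
A(\delta,\partial)x=B(\delta,\partial)u,
\end{equation}
where $x$ has $n$ components, $u$ has $m$ components, $1\leq m\leq n$, and $A$ is square. We set $H=(A,-B)$ and denote by $w$ the column formed by $x$ and $u$, so that (\ref{sys}) reads $Hw=0$.

\subsection{Algebraic Framework}
Let $K$ be the field of real meromorphic functions on $\RR$. Let $\sigma$ be its automorphism $\sigma(f)(t)=f(t-\tau)$, and $C$ the subfield of $\tau$-periodic functions. With the rules $\delta f=\sigma(f)\delta$, $\partial f=f\partial+\dot f$ and $\partial\delta=\delta\partial$, we form the rings
$$S=K[\delta]\ \subset\ D=K[\delta,\partial]\ \subset\ E=K(\delta)[\partial].$$
A matrix is called \emph{polynomial} if its entries are in $D$. This is assumed of $A$ and $B$.

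The rings $S$, $E$, $K[\partial]$ and $C[\partial]$ are left and right principal ideal domains. The ring $D$ is a noetherian domain of global dimension at most two, and its finitely generated projective modules are stably free \cite[1.2.9, 7.5.3, 12.3.3]{MR}. Every matrix over $E$ has a left denominator and a right denominator in $S\setminus\{0\}$, as one sees by writing its coefficients to the left or to the right of the powers of $\partial$.

For $\pi=\sum_{i=\nu}^{d}a_i\delta^i$ with $a_\nu a_d\neq0$, we call
$$\nu(\pi)=\nu\quad\text{and}\quad \ell(\pi)=d-\nu$$
the \emph{valuation} and the \emph{width} of $\pi$. Both are additive on products, and their sum is the degree.

Modules are left modules unless otherwise stated. The rank of a module is the largest number of its linearly independent elements. For a finite family $a$, we write $Da$ for the $D$-module generated by its components. Since $\delta D=D\delta$, the kernel and the image of $\delta^j$ on a $D$-module are submodules.

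\subsubsection{Extended System Module, Hyper-regularity}
The \emph{extended system module} is $\Lambda=E^{1\times(n+m)}/E^{1\times n}H$. We identify $w$ with its canonical generators. A \emph{flat output} is a basis $y=(y_1,\dots,y_m)^T$ of $\Lambda$ over $E$. It gives matrices $P$ and $Q$ over $E$ with
\begin{equation}\label{PQ}
y=Pw,\qquad w=Qy.
\end{equation}
Here $Q$ gathers the two operators called $Q$ and $R$ in \cite{CLM}. Identities in $\Lambda$ hold for trajectories in any signal space on which $E$ acts, such as that of \cite{ACLM}.

A matrix over $E$ is \emph{hyper-regular} if all diagonal entries of its Smith-Jacobson form can be taken equal to $1$. That form shows that a flat output exists if and only if $H$ is hyper-regular (see \cite[Theorem~1]{ACLM}).

\begin{ex}\label{ex1}
Let $\kappa\geq0$ and $d\geq1$ be integers, let $\zeta_1,\dots,\zeta_d$ be distinct positive numbers, and put $p=\prod_i(\delta-\zeta_i)$. We shall follow the system
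\begin{equation}\label{run}
\dot x_1=\delta^\kappa p\,u_1,\qquad \dot x_2=u_2 .
\end{equation}
It has the flat output $\eta_1=(\delta^\kappa p)^{-1}x_1$, $\eta_2=x_2$, with
\begin{equation}\label{runQ}
x_1=\delta^\kappa p\,\eta_1,\quad x_2=\eta_2,\quad u_1=\partial\eta_1,\quad u_2=\partial\eta_2 .
\end{equation}
The denominator has width $d$. We shall lower it to $1$, whatever $d$.
\end{ex}

\subsubsection{Difference Equations, Torsion Modules}
The following real form of the theorem of \cite{Praagman} is proved in \ref{diff-app}.

\begin{prop}\label{fund-prop}
For every $G\in GL_r(K)$ there is $Y\in GL_r(K)$ with $\sigma(Y)=GY$.
\end{prop}

For $\pi=\sum a_i\delta^i$ and $f\in K$, put $\pi[f]=\sum a_i\sigma^i(f)$ and
$$W_\pi=\{f\in K:\ \pi[f]=0\}.$$
A module $T$ is \emph{$S$-torsion} if each of its elements $a$ is killed by a non zero element of $S$, that is, if each $Sa$ has finite dimension over $K$. We write $V(T)=\{a\in T:\delta a=a\}$.

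\begin{prop}\label{tors-prop}
Let $\pi\in S\setminus\{0\}$ have width $\ell$.
\begin{enumerate}
\item[(i)] $W_\pi$ has dimension $\ell$ over $C$. For any basis $f_1,\dots,f_\ell$, the Casorati matrix $(\sigma^{i-1}(f_j))_{1\leq i,j\leq\ell}$ is invertible.
\item[(ii)] Let $T$ be an $S$-torsion $S$-module on which $\delta$ is bijective. Then $T=K\otimes_C V(T)$, and the kernel of $\pi$ on $T$ is $W_\pi\otimes_C V(T)$.
\item[(iii)] Let $T$ be a finitely generated $S$-torsion $D$-module. Then $T=T_0\oplus T_1$ as a $D$-module, with $\delta$ nilpotent on $T_0$ and bijective on $T_1$. Moreover $V(T)=V(T_1)$ is a finitely generated $C[\partial]$-module, and a subset of $V(T)$ generates it over $C[\partial]$ if and only if it generates $T_1$ over $D$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Removing a left factor $\delta^{\nu(\pi)}$ does not change $W_\pi$, so assume $\nu(\pi)=0$. The case $\ell=0$ is trivial. Otherwise $\pi[f]=0$ is equivalent to a system $\sigma(\phi)=G\phi$ for $\phi=(f,\dots,\sigma^{\ell-1}(f))^T$, with an invertible companion matrix $G$. With $Y$ from Proposition~\ref{fund-prop}, the solutions are the $Yc$ with $c\in C^\ell$. Both assertions follow.

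(ii) Let $a\in T$ and let $b$ be a column formed by a $K$-basis of $Sa$. Then $\delta b=Gb$, and $G$ is invertible because $\delta$ is injective. If $\sigma(Y)=GY$, then $\delta(Y^{-1}b)=Y^{-1}b$. Thus $V(T)$ spans $T$ over $K$.

Suppose that some $C$-independent elements $v_i$ of $V(T)$ are $K$-dependent. Take a shortest relation $\sum c_iv_i=0$ with one coefficient equal to $1$. Applying $\delta$ and subtracting gives a shorter relation, so all $c_i$ lie in $C$, a contradiction. Hence $T=K\otimes_CV(T)$. The formula $\pi(fv)=\pi[f]v$ for $v\in V(T)$ gives the kernel.

(iii) The submodules $\ker\delta^j$ become stationary at some index $k$. Put $T_0=\ker\delta^k$ and $T_1=\delta^kT$, so that $T_0\cap T_1=0$. On $T/T_0$ the semilinear map $\delta$ is injective. It is bijective because $T/T_0$ is a union of finite dimensional stable subspaces. Hence $T=T_0\oplus T_1$ and $T_1\simeq T/T_0$.

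The space $V(T)$ lies in $T_1$ and is stable under $\partial$. For $X\subset V(T)$, the space $K\otimes_CC[\partial]X$ is stable under $\delta$ and $\partial$, so it is the $D$-module generated by $X$. This proves the last assertion. Finitely many generators of $T_1$ involve only finitely many elements of $V(T)$, which therefore generate $V(T)$.
\end{proof}

\subsubsection{Generators and Elementary Actions}
An \emph{elementary action} on a column of elements of a $D$-module adds to one component a left $D$-multiple of another. A sequence of such actions is the multiplication by a polynomial matrix with polynomial inverse. The next proposition is proved in \ref{gen-app}.

\begin{prop}\label{short-prop}
Let the $D$-module $M$ be generated by $a_1,\dots,a_r,c$. Assume that the rank of $M$ over $D$ and the rank of $M/\delta M$ over $K[\partial]$ are both less than $r$. Then $M$ is generated by $a_1+f_1c,\dots,a_r+f_rc$ for some $f_1,\dots,f_r\in\RR[t]$.
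\end{prop}

\begin{prop}\label{trans-prop}
Let $m\geq2$.
\begin{enumerate}
\item[(i)] Let $T$ be an $S$-torsion $D$-module on which $\delta$ is bijective. Any two generating columns of $T$ of length $m$ are related by elementary actions.
\item[(ii)] A finitely generated projective right $D$-module of rank $m$ is free.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $M=T$, both ranks in Proposition~\ref{short-prop} are zero. Given a generating column of length at least two, elementary actions thus make its components other than the last generate $T$. Further actions make the last one zero. Repeating this, we bring the two columns to $(a,0,\dots,0)^T$ and $(b,0,\dots,0)^T$, where $Da=Db=T$. The steps $(a,0)\to(a,b)\to(b,b)\to(b,0)$ are elementary.

(ii) Such a module $N$ satisfies $N\oplus D^j\simeq D^{m+j}$ for some $j$. If $j\geq1$, then $N\oplus D^{j-1}\simeq D^{m+j}/\xi D$, where the column $\xi$ has a left inverse. Its $m+j\geq3$ components generate the left module $M=D$, for which both ranks equal $1$. By Proposition~\ref{short-prop}, elementary actions make the first $m+j-1$ components generate $D$. We can then turn the last one into $1$ and the others into $0$. Hence $N\oplus D^{j-1}\simeq D^{m+j-1}$, and we conclude by induction on $j$.
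\end{proof}

For $m\geq3$, assertion (ii) also follows from the general stable range theorem \cite[Chapter~11]{MR}.

\subsection{$\pi$-Flatness and Admissible Polynomials}
We use the algebraic form of \cite[Definition~2]{ACLM}.

\begin{defn}\label{flat-def}
Let $\pi\in S\setminus\{0\}$. System (\ref{sys}) is \emph{$\pi$-flat} if it has a flat output satisfying (\ref{PQ}) with $\pi P$ and $\pi Q$ polynomial.
\end{defn}

In \cite{CLM}, a power of $\pi$ is allowed as denominator. We shall also consider a more demanding notion, in which $Q$ has no denominator and the variables entering $y$ are prescribed. A subfamily $z$ of $w$ is called \emph{generating} if it generates $\Lambda$ over $E$. One may always take $z=w$. Since the quotient of $\Lambda$ by $Ex$ is $E^{1\times m}/E^{1\times n}B$, one may take $z=x$ exactly when $B$ is hyper-regular.

\begin{defn}\label{adm-def}
A polynomial $\pi\in S\setminus\{0\}$ is \emph{admissible for $z$} if there is a flat output $y$ such that $w=Qy$ with $Q$ polynomial, and $\pi y_i\in Dz$ for all $i$.
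\end{defn}

The last condition means that $y=Pz$ with $\pi P$ polynomial. Admissibility thus implies $\pi$-flatness.

\begin{prop}\label{min-prop}
Let $m\geq2$ and let $H$ be hyper-regular. The right $D$-module $N=\{\xi\in D^{n+m}:H\xi=0\}$ is free of rank $m$. If the columns of $Q_0$ form a basis of $N$, there is a flat output $\eta$ with $w=Q_0\eta$. Every flat output $y$ with polynomial $Q$ satisfies
$$Dw\subset D\eta\subset Dy.$$
\end{prop}

\begin{proof}
The module $N$ is a second syzygy, hence projective. It has rank $m$ because $H$ has rank $n$, and it is free by Proposition~\ref{trans-prop}(ii). Clearing right denominators shows that the columns of $Q_0$ are also a basis of the kernel of $H$ on $E^{n+m}$.

Evaluation at $w$ identifies this kernel with $\mathrm{Hom}_E(\Lambda,E)$. If $y$ is a flat output and $w=Qy$, the columns of $Q$ form the basis dual to $y$. Therefore $Q=Q_0U$ with $U\in GL_m(E)$, and $\eta=Uy$ is a flat output with $w=Q_0\eta$. It does not depend on $y$, since $Q_0$ has a left inverse over $E$. If $Q$ is polynomial, its columns are in $N$. Then $U$ is polynomial and $D\eta\subset Dy$.
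\end{proof}

In particular, $D\eta$ does not depend on the choice of $Q_0$. If $z$ is generating, clearing left denominators shows that $\Lambda/Dz$ is $S$-torsion. Proposition~\ref{tors-prop}(iii) thus applies to
\begin{equation}\label{Tdef}
T=D\eta/Dz=T_0\oplus T_1 .
\end{equation}

\begin{defn}
The \emph{prediction index} of $z$ is the least integer $k\geq0$ with $\delta^kT_0=0$. Its \emph{memory index} is the least number $\mu\geq0$ of generators of $V(T)$ over $C[\partial]$.
\end{defn}

\begin{prop}\label{fin-prop}
Let $m\geq2$, let $H$ be hyper-regular, and take $z=w$. Then $T$ has finite dimension over $K$, and $\mu\leq1$.
\end{prop}

\begin{proof}
Here $T=D^{1\times m}/D^{1\times(n+m)}Q_0$. We claim that
\begin{equation}\label{nohom}
\mathrm{Hom}_D(T,D/Db)=0\qquad\text{for every } b\in D\setminus\{0\}.
\end{equation}
A homomorphism sends the generators of $T$ to the classes of the components of some $\theta\in D^m$, with $Q_0\theta=\xi b$ for some $\xi\in D^{n+m}$. Then $H\xi b=0$, so $\xi\in N$ and $\xi=Q_0\theta'$ with $\theta'\in D^m$. Thus $\theta=\theta'b$, and the homomorphism is zero.

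If $V(T)$ were not a torsion $C[\partial]$-module, it would map onto $C[\partial]$. Then $T$ would map onto $K\otimes_CC[\partial]\simeq D/D(1-\delta)$, contrary to (\ref{nohom}). Hence $V(T)$ has finite dimension over $C$. Likewise, $T_0/\delta T_0$ cannot map onto $K[\partial]\simeq D/D\delta$, so it has finite dimension over $K$. The same then holds for each $\delta^jT_0/\delta^{j+1}T_0$, and hence for $T$.

The cyclic vector theorem \cite{CK} states that a finite dimensional differential module over a differential field of characteristic zero with a non constant element is generated by one vector. It applies to $V(T)$ over $C$, and gives $\mu\leq1$.
\end{proof}

\begin{ex}\label{ex2}
For system (\ref{run}), let $Q_0$ be the matrix in (\ref{runQ}). If $\theta\in E^2$ and $Q_0\theta$ is polynomial, then $\theta_2$ and $\partial\theta_1$ are polynomial. Reading the coefficients of $\partial\theta_1$ from the highest power of $\partial$ downwards shows that $\theta_1$ is polynomial. So $Q_0$ and $\eta$ are those of Proposition~\ref{min-prop}. For $z=w$ we find $T=D/(D\partial+D\delta^\kappa p)$, which is $S/S\delta^\kappa\oplus S/Sp$ as an $S$-module. Hence $k=\kappa$ and $\mu=1$.
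\end{ex}

\section{Main Result}\label{main-sec}
The two indices determine all admissible polynomials.

\begin{thm}\label{main-thm}
Let system (\ref{sys}) have $m\geq2$ inputs, with $H$ hyper-regular. Let $z$ be a generating subfamily of $w$, with indices $k$ and $\mu$.
\begin{itemize}
\item[\bf 1.] A polynomial $\pi\in S\setminus\{0\}$ is admissible for $z$ if and only if
\begin{equation}\label{crit}
\nu(\pi)\geq k\qquad\text{and}\qquad m\,\ell(\pi)\geq\mu .
\end{equation}
In particular, $\delta^k(1-\delta)^{\lceil\mu/m\rceil}$ is an admissible polynomial of least degree.
\item[\bf 2.] Let $\pi_1,\dots,\pi_m\in S\setminus\{0\}$ satisfy $\nu(\pi_i)\geq k$ for all $i$, and $\sum_i\ell(\pi_i)\geq\mu$. Then there is a flat output $y$ with polynomial $Q$ such that $\pi_iy_i\in Dz$ for all $i$.
\item[\bf 3.] For $z=w$, there is a flat output $y$ with polynomial $Q$ such that
$$\delta^k(1-\delta)y_1,\quad \delta^ky_2,\quad\dots,\quad\delta^ky_m$$
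are polynomial combinations of $x$ and $u$. Such an output without the factor $1-\delta$ exists if and only if $\mu=0$.
\end{itemize}
\end{thm}

\begin{proof}
We begin with the necessity of (\ref{crit}). Let $y$ be as in Definition~\ref{adm-def}, and decompose
$$T'=Dy/Dz=T_0'\oplus T_1'$$
by Proposition~\ref{tors-prop}(iii). Proposition~\ref{min-prop} gives $T\subset T'$, hence $T_0\subset T_0'$ and $V(T)\subset V(T')$. Write the class of $y_i$ as $a_i+b_i$, with $a_i\in T_0'$ and $b_i\in T_1'$. The $a_i$ generate $T_0'$, the $b_i$ generate $T_1'$, and $\pi a_i=\pi b_i=0$.

Write $\pi=\tilde\pi\delta^\nu$, where $\tilde\pi$ has constant term $c\neq0$. The operator $\tilde\pi$ is injective on $T_0'$. Indeed, if $a\neq0$ and $j$ is the largest integer with $\delta^ja\neq0$, then $\delta^j\tilde\pi a=\sigma^j(c)\delta^ja\neq0$. So $\delta^\nu a_i=0$ for all $i$. Since $\ker\delta^\nu$ is a submodule, $\delta^\nu T_0'=0$, and $\nu\geq k$.

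By Proposition~\ref{tors-prop}(i) and (ii), each $b_i$ is a $K$-combination of $\ell(\pi)$ elements of $V(T')$. These $m\,\ell(\pi)$ elements generate $T_1'$ over $D$, hence $V(T')$ over $C[\partial]$. Over a principal ideal domain, a submodule needs no more generators than the module containing it. Therefore $\mu\leq m\,\ell(\pi)$.

We now prove item~2. Put $\ell_i=\ell(\pi_i)$. Choose generators $v_{ij}$ of $V(T)$ over $C[\partial]$, indexed by $1\leq i\leq m$ and $1\leq j\leq\ell_i$, some of which may be zero. Choose a $C$-basis $(f_{ij})_j$ of each $W_{\pi_i}$, and set
$$\beta_i=\sum_{j=1}^{\ell_i}f_{ij}v_{ij}\in T_1 .$$
Then $\pi_i\beta_i=0$. We also have $\delta^s\beta_i=\sum_j\sigma^s(f_{ij})v_{ij}$ for $0\leq s<\ell_i$. As the Casorati matrix is invertible, $v_{ij}\in S\beta_i$. The column $\beta=(\beta_1,\dots,\beta_m)^T$ therefore generates $T_1$.

The projection $\eta^{[1]}$ of $\eta$ to $T_1$ is another generating column of length $m\geq2$. By Proposition~\ref{trans-prop}(i), there is $U\in GL_m(D)$ with $U\eta^{[1]}=\beta$. Define
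\begin{equation}\label{ydef}
y=U\eta,\qquad Q=Q_0U^{-1}.
\end{equation}
Then $y$ is a flat output, $w=Qy$, and $Q$ is polynomial. The class of $y_i$ in $T$ is the sum of $\beta_i$ and an element of $T_0$. The latter is killed by $\pi_i$ because $\nu(\pi_i)\geq k$. Hence $\pi_iy_i\in Dz$, which proves item~2.

Taking all $\pi_i$ equal to $\pi$ gives the sufficiency in item~1. For $z=w$, Proposition~\ref{fin-prop} allows the choice $\pi_1=\delta^k(1-\delta)$ and $\pi_2=\dots=\pi_m=\delta^k$. The last assertion of item~3 is item~1 for $\pi=\delta^k$.
\end{proof}

Allowing a denominator in $Q$ only permits the predictions to be shared between $P$ and $Q$.

\begin{cor}\label{flat-cor}
Let $m\geq2$, let $H$ be hyper-regular, and let $k$ and $\mu\in\{0,1\}$ be the indices of $w$. For $\pi\in S\setminus\{0\}$, system (\ref{sys}) is $\pi$-flat if and only if
$$2\nu(\pi)\geq k\qquad\text{and}\qquad\ell(\pi)\geq\mu .$$
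The least degree of such a $\pi$ is $\lceil k/2\rceil+\mu$, attained by $\delta^{\lceil k/2\rceil}(1-\delta)^\mu$.
\end{cor}

\begin{proof}
Write $\pi=\tilde\pi\delta^\nu$ with $\nu=\nu(\pi)$. If the inequalities hold, $\pi\delta^\nu$ is admissible for $w$. Let $y$, $P$, $Q$ be a corresponding output and its operators. The flat output $\delta^\nu y$ has operators $\delta^\nu P$ and $Q\delta^{-\nu}$. Both $\pi\delta^\nu P$ and $\pi Q\delta^{-\nu}=\tilde\pi\,\delta^\nu Q\delta^{-\nu}$ are polynomial, so the system is $\pi$-flat.

For the converse, extend the valuation to $K(\delta)$ by additivity, and to matrices over $E$ by taking the minimum over all coefficients. Differentiation does not lower the valuation. This minimum is therefore the same on whichever side the coefficients are written, and $\nu(XY)\geq\nu(X)+\nu(Y)$.

If $\nu(X)\geq-j$ with $j\geq0$, then $X$ has a left denominator of valuation at most $j$. Indeed, let $b$ be a left denominator of least degree. If $\nu(b)>j$, both $b$ and $bX$ have positive valuation, and $\delta^{-1}b$ is a denominator of smaller degree. The same argument applies on the right.

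Now let $\pi P$ and $\pi Q$ be polynomial. Choose a right denominator $b$ of $Q$ with $\nu(b)\leq\nu$. The output $b^{-1}y$ has the polynomial parameterization $Qb$, and $\nu(b^{-1}P)\geq-2\nu$. Thus some polynomial of valuation at most $2\nu$ is admissible, and $2\nu\geq k$. If $\ell(\pi)=0$, we may take $b=\delta^\nu$. Then $\delta^{2\nu}$ is admissible and $\mu=0$. As $\mu\leq1$, we get $\ell(\pi)\geq\mu$ in all cases.
\end{proof}

For $z=w$, the construction may be summarized as follows.

\begin{proc}
Let $A$ and $B$ be given, with $m\geq2$.
\begin{enumerate}
\item If $H$ is not hyper-regular, stop: there is no flat output. Otherwise form $Q_0$ and $\eta$ as in Proposition~\ref{min-prop}.
\item Take a $K$-basis $b$ of $T$ and write $\delta b=Gb$. The matrices $G_0=I$ and $G_j=\sigma^{j-1}(G)\cdots\sigma(G)G$ have rank $\dim_K\delta^jT$. The index $k$ is the first $j$ for which $G_j$ and $G_{j+1}$ have equal rank.
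\item If $G_k=0$, then $\mu=0$. Return $y=\eta$ and $\pi=\delta^k$.
\item Otherwise solve the difference system of Proposition~\ref{tors-prop}(ii) on $T_1=\delta^kT$, and choose a cyclic vector $v$ of $V(T)$.
\item Find $U$ carrying $\eta^{[1]}$ to $(v,0,\dots,0)^T$ by elementary actions. Return (\ref{ydef}) and $\pi=\delta^k(1-\delta)$.
\end{enumerate}
\end{proc}

\begin{rem}
The optimal polynomial is known after step~3, before any difference equation is solved. Step~4 generally leaves the field generated by the coefficients of the system, and the coefficients of $P$ and $Q$ may have new poles. We claim no complexity bound.
\end{rem}

\begin{rem}
Under the hyper-regularity hypotheses of \cite[Theorem~2]{CLM}, $H$ is hyper-regular and $x$ is generating. For $m\geq2$, Theorem~\ref{main-thm} with $z=x$ then gives an output $y=Px$ as in that theorem, with two improvements. The operators expressing $x$ and $u$ are polynomial. The denominator of $P$ is $\delta^k(1-\delta)^{\lceil\mu/m\rceil}$, which has the least possible degree for such an output and divides a power of the fixed polynomial $\delta(1-\delta)$.
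\end{rem}

\begin{rem}
One may also understand $\pi$-freeness as freeness over the subring of $E$ generated by $D$ and $\pi^{-1}$. For $\pi=\delta(1-\delta)$ this subring is $E$ itself. To see this, put $L=K[\delta,\delta^{-1}]$ and apply Proposition~\ref{tors-prop}(ii) to $K(\delta)/L$. Since $L=K+(1-\delta)L$, every fixed vector is the class of $(1-\delta)^{-1}b$ for some $b\in K$. Every element of $K(\delta)$ therefore has the form
$$q_0+\sum_i a_i(1-\delta)^{-1}b_i,\qquad q_0\in L,\quad a_i,b_i\in K .$$
In this sense $\delta(1-\delta)$ liberates every system with $H$ hyper-regular, even for $m=1$. Such a sum need not have a power of $\pi$ as denominator, so this says less about the defining operators than Theorem~\ref{main-thm}.
\end{rem}

\section{Examples}\label{ex-sec}

\subsection{The Two-input Example Completed}
Consider (\ref{run}), and suppose first that it is $\pi$-flat with $\pi$, $P$, $Q$ having constant coefficients. Then $\pi Q=Q_0U$ with $U$ polynomial. From $QPQ_0=Q_0$ we get $U(\pi P)Q_0=\pi^2I_2$. Its first diagonal entry shows that $\delta^\kappa p$ divides $\pi^2$. Hence $p$ divides $\pi$, and $\ell(\pi)\geq d$.

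By Example~\ref{ex2} and Theorem~\ref{main-thm}, time-varying coefficients allow $\delta^\kappa(1-\delta)$. Here is an explicit output. Write $\zeta_i=\ee^{\lambda_i\tau}$. Let $L_i$ and $\tilde L_i$ be the Lagrange interpolation polynomials for the nodes $\zeta_1,\dots,\zeta_d$ and $\lambda_1,\dots,\lambda_d$ respectively, and put
$$g=\sum_{i=1}^d\ee^{\lambda_it}L_i(\delta),\qquad h=\sum_{i=1}^d\ee^{-\lambda_it}\tilde L_i(\partial),\qquad c(t)=-\sum_{i=1}^d\frac{\ee^{\lambda_it}}{\zeta_i\,p'(\zeta_i)} .$$
Since $(1-\delta)\ee^{\lambda_it}=-\zeta_i^{-1}\ee^{\lambda_it}(\delta-\zeta_i)$, we have $(1-\delta)g=c\,p$. Moreover
$$hg=\sum_{i,j}\ee^{(\lambda_j-\lambda_i)t}\tilde L_i(\partial+\lambda_j)L_j(\delta)=1+h_1\partial$$
for some $h_1\in D$, because $\sum_jL_j=1$. Define
$$y_1=\eta_2+g\eta_1,\qquad y_2=\eta_1-hy_1 .$$
The inverse formulas $\eta_1=y_2+hy_1$ and $\eta_2=y_1-g\eta_1$, substituted in (\ref{runQ}), give a polynomial parameterization. Finally,
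$$\delta^\kappa(1-\delta)y_1=\delta^\kappa(1-\delta)x_2+c(t-\kappa\tau)\,x_1,\qquad y_2=-hx_2-h_1u_1 .$$
A recursion of order $d$ has been replaced by one of order $1$, and in this example no coefficient has a pole.

\subsection{Single-input Systems}
The hypothesis $m\geq2$ cannot be removed, even if powers of $\pi$ are allowed in both $P$ and $Q$.

\begin{prop}\label{single-prop}
For every $\pi\in S\setminus\{0\}$ there is $\lambda\in\RR$ such that the $p$-flat system
$$\dot x=p\,u,\qquad p=(\delta-\ee^{-\lambda\tau})(\delta-\ee^{-2\lambda\tau}),$$
is not $\pi^s$-flat for any $s\geq1$.
\end{prop}

\begin{proof}
Let $F\subset K$ be the field generated over $C$ by the spaces $\sigma^j(W_{\pi^s})$, for $j\in\ZZ$ and $s\geq1$. It is $\sigma$-stable and countably generated over $C$. The functions $\ee^{\lambda t}$, $\lambda\in\RR$, are eigenvectors of $\sigma$ for distinct eigenvalues, hence $C$-linearly independent. Those with rationally independent exponents are thus algebraically independent over $C$. We can therefore choose $\lambda$ with $\varphi=\ee^{\lambda t}$ transcendental over $F$. Note that $p[\varphi]=p[\varphi^2]=0$.

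Put $\Pi=\pi^s$. Every monic right divisor $b$ of $\Pi$ has its coefficients in $F$. Indeed, $W_b\subset W_\Pi\subset F$, and by Proposition~\ref{tors-prop}(i) the equations $b[f]=0$, for $f$ in a basis of $W_b$, form an invertible linear system over $F$ for these coefficients.

The output $\eta=p^{-1}x$ is flat, with $x=p\eta$ and $u=\partial\eta$. Every flat output is $y=q\eta$ with $q$ a unit of $E$, that is, $q\in K(\delta)\setminus\{0\}$. Suppose that $\Pi P$ and $\Pi Q$ are polynomial for this output. The first condition gives $\Pi q\in K(\delta)\cap(Dp+D\partial)=Sp$. The second, applied to the leading coefficient in $u=\partial q^{-1}y$, gives $\Pi q^{-1}\in S$.

Write $q=\alpha^{-1}\beta$ with $\alpha,\beta\in S$, $\alpha$ monic, and $\alpha a+\beta b=1$ for some $a,b\in S$. Then $\alpha^{-1}=a+qb$ and $\beta^{-1}=q^{-1}a+b$, so $\alpha$ and $\beta$ are right divisors of $\Pi$. Write $\Pi=\gamma\alpha$ and $\beta=c\beta_0$, with $c\in K$ and $\beta_0$ monic. Both $\alpha$ and $\beta_0$ have coefficients in $F$.

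The operator $\alpha$ maps $W_\Pi$ into $W_\gamma$ with kernel $W_\alpha$. Comparing dimensions, this map is onto, so $W_\gamma\subset F$. Since $\gamma\beta=\Pi q\in Sp$, we obtain
$$c\,\beta_0[\varphi^j]\in W_\gamma\subset F,\qquad j=1,2 .$$
But $\beta_0[\varphi^j]=b_j\varphi^j$ with $b_j\in F$, and $b_j\neq0$ because $\varphi^j\notin W_\Pi$. Dividing the two expressions gives $\varphi\in F$, a contradiction.
\end{proof}

\subsection{Two Independent Delays}
The hyper-regularity criterion extends to several delays, with $E$ replaced by $K(\delta_1,\delta_2)[\partial]$ in the case of two \cite{CLM}. The existence of a fixed polynomial does not.

\begin{prop}\label{two-prop}
Let $\delta_1,\delta_2$ have rationally independent lengths, let $m\geq1$, and let $\pi\in K[\delta_1,\delta_2]$ be non zero. If $j$ exceeds the degree of $\pi$ in $\delta_2$, the $(\delta_2^j-\delta_1)$-flat system
$$\dot x_1=(\delta_2^j-\delta_1)u_1,\qquad \dot x_i=u_i\quad(2\leq i\leq m)$$
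has no flat output whose operators $P$ and $Q$ have entries in the ring generated by $K[\delta_1,\delta_2,\partial]$ and $\pi^{-1}$. In particular it is not $\pi^s$-flat for any $s$.
\end{prop}

\begin{proof}
Put $\gamma=\delta_1\delta_2^{-j}$. The skew Laurent series in $\delta_2$ over $K(\gamma)$ form a division ring containing $K(\delta_1,\delta_2)$. Let $\Sigma$ be its subring $K[\gamma,\gamma^{-1}]((\delta_2))$, which is stable under differentiation of the coefficients. The monomials $\delta_1^a\delta_2^b=\gamma^a\delta_2^{aj+b}$ of $\pi$ have distinct exponents $aj+b$. The lowest coefficient of $\pi$ is therefore a unit of $K[\gamma,\gamma^{-1}]$, and $\pi^{-1}\in\Sigma$.

The system has the flat output $\eta_1=(\delta_2^j-\delta_1)^{-1}x_1$, $\eta_i=x_i$ for $i\geq2$, with $x_1=\delta_2^j(1-\gamma)\eta_1$ and $u_1=\partial\eta_1$. Suppose that a flat output $y$ has $P$ and $Q$ over $\Sigma[\partial]$, and write $\eta_1=Uy$. The row $\partial U$ is a row of $Q$. Reading its coefficients from the top degree downwards shows that $U$ has entries in $\Sigma[\partial]$.

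The coefficient of $\eta_1$ in the identity $\eta_1=UPw$ now gives
$$1=\alpha(1-\gamma)+\beta\partial,\qquad\alpha,\beta\in\Sigma[\partial].$$
Since $\gamma$ commutes with $\partial$ and $\delta_2$, the term of degree zero in these two operators provides a left inverse of $1-\gamma$ in $K[\gamma,\gamma^{-1}]$. There is none.
\end{proof}

\section{Concluding Remarks}
For a system with one delay, meromorphic coefficients, at least two inputs and $(A,-B)$ hyper-regular, the set of liberation polynomials is described by an integer $k$ and an index $\mu\in\{0,1\}$. Time-varying outputs thus remove every constraint on the non zero roots of $\pi$. What remains is a number of predictions and at most one first order recursion. Propositions~\ref{single-prop} and~\ref{two-prop} show that the assumptions on the numbers of inputs and delays are needed. We have not determined when the optimal outputs can be chosen without poles, nor how many derivatives they require.

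\appendix
\section{Meromorphic Fundamental Matrices}\label{diff-app}
We prove Proposition~\ref{fund-prop} by the usual gluing argument (compare \cite{Praagman}). Choose $t_0\in\RR$ and $0<\varepsilon<\tau/2$ such that $G$ extends holomorphically, with invertible values, to the square
$$J=\{t\in\mathbb C:\ |\mathrm{Re}\,t-t_0|<\varepsilon,\ |\mathrm{Im}\,t|<\varepsilon\}.$$
Let $I=(t_0-\tau-\varepsilon,t_0+\varepsilon)$, and let $O$ be the rectangle defined by $\mathrm{Re}\,t\in I$ and $|\mathrm{Im}\,t|<\varepsilon$. In $O\times\mathbb C^r$, identify $(t,\xi)$ with $(t-\tau,G(t)\xi)$ for $t\in J$. This defines a holomorphic vector bundle over an annulus.

Every holomorphic vector bundle on a non compact Riemann surface is trivial \cite[Theorem~30.4]{Forster}. Hence there is a holomorphic map $Z:O\to GL_r(\mathbb C)$ with $Z(t-\tau)=G(t)Z(t)$ on $J$. For real $t$, the real and imaginary parts of $Z$ satisfy the same equation. Among their $2r$ columns, choose $r$ that are independent at $t_0$. They form a real analytic matrix $Y_0$ on $I$.

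Define meromorphic matrices $Y_j$ on $I-j\tau$, for all $j\in\ZZ$, by the relations $Y_{j+1}(t-\tau)=G(t)Y_j(t)$. Only consecutive intervals overlap. The matrices $Y_0$ and $Y_1$ agree on their overlap, and the relations propagate this agreement in both directions. The $Y_j$ thus define a matrix $Y$ over $K$ with $\sigma(Y)=GY$ and $\det Y(t_0)\neq0$. \qed

\section{Reduction of the Number of Generators}\label{gen-app}
We prove Proposition~\ref{short-prop}. We first take the $f_i$ to be indeterminates, and then specialize them. The method is modeled on the differential primitive element theorem \cite{Kolchin} and on generic intersections in differential algebra \cite{GLY}.

Let $R$ be the commutative polynomial ring over $K$ in indeterminates $\phi_{i,j,l}$, for $1\leq i\leq r$, $j\in\ZZ$ and $l\geq0$. Let $K'$ be its fraction field. Extend $\sigma$ and the derivative to $K'$ by letting them increase $j$ and $l$ by one, respectively, and write $\phi_i=\phi_{i,0,0}$. Then $M'=K'\otimes_KM$ is a module over $D'=K'[\delta,\partial]$, with
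$$\delta(\alpha\otimes a)=\sigma(\alpha)\otimes\delta a,\qquad\partial(\alpha\otimes a)=\dot\alpha\otimes a+\alpha\otimes\partial a .$$

We claim that the $a_i+\phi_ic$ generate $M'$. If not, they vanish in a simple quotient $Z$ of $M'$. Denote images in $Z$ by a bar. We have $\bar c\neq0$, since otherwise all generators of $Z$ would vanish. The kernel and image of $\delta$ are submodules, so $\delta$ is bijective or zero on $Z$. Let $\Omega$ be the fraction field of the symmetric algebra of the $K'$-vector space $Z$. The derivative of $K'$ and the action of $\partial$ on $Z$ extend to a derivation of $\Omega$. In this field,
\begin{equation}\label{quot}
\phi_i=-\bar a_i/\bar c,\qquad 1\leq i\leq r .
\end{equation}

Suppose first that $\delta$ is bijective on $Z$. Together with $\sigma$, it induces an automorphism of $\Omega$. For an integer $s$, let $M_s\subset M$ be the $K$-span of the $\delta^j\partial^la_i$ and $\delta^j\partial^lc$ with $0\leq j,l<s$. Differentiating and shifting (\ref{quot}), we see that the $\phi_{i,j,l}$ with $0\leq j,l<s$ lie in the field generated over $K$ by the image of $M_s$. Comparing transcendence degrees over $K$ gives
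$$rs^2\leq\dim_KM_s .$$
Let $\rho<r$ be the rank of $M$. Its $r+1$ generators satisfy $r+1-\rho$ relations that are independent over $D$. Let $e$ bound their degrees in $\delta$ and in $\partial$. For $s>e$, multiplying these relations by the $\delta^j\partial^l$ with $0\leq j,l<s-e$ yields $K$-independent relations among the elements spanning $M_s$. Therefore
$$\dim_KM_s\leq(r+1)s^2-(r+1-\rho)(s-e)^2=\rho s^2+O(s).$$
This is a contradiction for large $s$.

Suppose next that $\delta Z=0$. The map $M\to Z$ then factors through the $K[\partial]$-module $M/\delta M$, of rank $\rho_0<r$. The same count, using only the $\partial^l$ with $l<s$, gives $rs\leq\rho_0s+O(1)$. This is again a contradiction, and the claim is proved.

We may thus express $c$ as a $D'$-combination of the $a_i+\phi_ic$. Clearing denominators on the left gives an identity in $R\otimes_KM\subset M'$,
\begin{equation}\label{generic}
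q\,c=\sum_{i=1}^r d_i(a_i+\phi_ic),\qquad q\in R\setminus\{0\},\quad d_i\in R[\delta,\partial].
\end{equation}
For $f\in\RR[t]^r$, the substitution $\phi_{i,j,l}\mapsto\sigma^j(f_i^{(l)})$ induces a map $R\otimes_KM\to M$ that commutes with $\delta$ and $\partial$. Applied to (\ref{generic}), it shows that $q(f)c$ lies in the $D$-module generated by the $a_i+f_ic$.

It remains to choose $f$ with $q(f)\neq0$. Take a point $t_0$ at which the coefficients of $q$ are analytic and not all zero. Take real values of the finitely many indeterminates of $q$ at which $q$, with its coefficients evaluated at $t_0$, does not vanish. Hermite interpolation at the distinct points $t_0-j\tau$ provides polynomials $f_i$ whose derivatives $f_i^{(l)}(t_0-j\tau)$ have these values. Then $q(f)$ is invertible in $K$. The module generated by the $a_i+f_ic$ contains $c$, hence every $a_i$, and equals $M$. \qed

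\end{document}
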